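# FRÉCHET DIFFERENTIABILITY OF UNSTEADY NAVIER–STOKES FLOW WITH SLIP: THE EXACT REGULARITY REQUIRED OF DOMAIN VARIATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the unsteady Navier–Stokes equations with Navier's slip condition in dimensions two and three. We ask in which Banach spaces $U\subset W^{1,\infty}$ of domain variations the pulled-back velocity is Fréchet differentiable in the energy norm. At a smooth reference domain, and for smooth flows starting from rest, we give a necessary and sufficient condition on any $U$ that is invariant under multiplication by smooth matrix fields. The boundary values of its unit ball must be bounded in $H^{3/2}$ and must not concentrate on sets of small capacity. For $U=W^{1,\infty}\cap W^{1+s,r}$ and a flow that actually slips, differentiability holds if and only if $s>\frac1r+\max\{\frac12,\frac1r\}$. At the threshold, for $r\le2$, the mean drag is Fréchet differentiable although the velocity is not. For $s<1/r$ and any bounded Lipschitz reference domain, we show that the slip problem coincides with the no-slip problem on an open and dense set of admissible transformations. In this topology the state is discontinuous at every admissible domain on which the fluid slips.

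**Key words.** shape optimization, method of mappings, Navier slip condition, Fréchet differentiability, capacity

**AMS subject classifications.** 76D55, 49Q12, 49J50, 35Q30

## 1. Introduction

Fischer, Lindemann, Ulbrich and Ulbrich [10] proved that sufficiently regular unsteady no-slip flow is Fréchet differentiable with respect to transformations $\tau\in W^{1,\infty}\cap W^{1+s,r}$ of a Lipschitz domain, for any $s>0$ and $r>1$. The stationary case is treated in [2]. The authors of [10] remark that other boundary conditions can be handled too. Their framework requires the pullback to identify the state spaces of all admissible domains [10, Assumption 2.1]. For Navier's slip condition this fails, because the pullback of a tangential field is not tangential. We determine what the low regularity theory of [10] becomes in this case.

For $W^{2,\infty}$ variations one can use the Piola transform, which preserves tangency; see [11] for its use in shape calculus. Stebel [16] proved that slip flows depend continuously on the domain within the class $C^{1,1}$. Regularity of slip flows on a fixed rougher domain is studied in [1], and in [3] by means of Sobolev multipliers [13].

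It is also known that oscillating walls can turn slip into adherence in the limit [15, 6, 5]. In general the limit is described by capacitary measures [4], and for periodic walls the critical amplitude is the power $3/2$ of the period [7]. Filonov [9] constructed a $C^{1,1/2}$ domain on which tangential $H^1$ fields vanish at the boundary, and Costabel [8] extended this construction. Thus the exponent $3/2$ is not new. These works, however, treat fixed domains or limits of domains. We know of no earlier characterization of differentiability.

We prove three results.

1. At a smooth domain and for smooth flows starting from rest, we characterize Fréchet differentiability of the state by a capacitary condition on the variations (Theorem 4.1). In the scale of [10] it means $s>\frac1r+\max\{\frac12,\frac1r\}$ (Theorem 4.2). In particular, $C^{1,\alpha}$ is admissible exactly for $\alpha>1/2$, and $W^{1,\infty}\cap W^{2,r}$ exactly for $r>2$.
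2. In the topology of [10] with $s<1/r$, the phenomenon found by Filonov occurs on an open and dense set of transformations of any bounded Lipschitz domain (Theorem 5.1).
3. In the setting of item 1, all differentiable objective functionals have Fréchet differentiable reduced functionals exactly when the boundary values of the variations lie in $H^{3/2}$ (Theorem 6.1). This is strictly weaker than the condition for the state.

For $d=3$ the results hold for every choice of Leray–Hopf solutions on the perturbed domains. Results 1 and 3 concern the derivative at the smooth domain. They assert nothing about derivatives at the neighboring nonsmooth domains.

The proofs rest on the fact that the slip constraint survives multiplication by scalar functions. As a consequence, solutions cannot concentrate their dissipation on sets of small capacity, however rough the perturbed wall is. Solutions of the linearized equations can, and this is the only obstruction beyond $H^{3/2}$ regularity.

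Section 2 transforms and linearizes the equations. Section 3 proves a localization theorem, which Section 4 applies to the state. Section 5 treats transformations of low regularity, and Section 6 treats objective functions.

## 2. Shape variations for the Navier–Stokes equations with slip

### 2.1. The state equation

Let $d\in\{2,3\}$, $I=(0,T)$, $\nu>0$, $\beta\ge0$ and $f\in C_c^\infty(\mathbb R^d\times(0,T])^d$. On a bounded Lipschitz domain $\mathcal O$ with outer normal $n$ we consider

$$
\begin{aligned}
&u_t+(u\cdot\nabla)u-\nu\Delta u+\nabla p=f,\quad \operatorname{div}u=0&&\text{in }\mathcal O\times I,\\
&u\cdot n=0,\quad (2\nu e(u)n)_{\rm tan}+\beta u=0&&\text{on }\partial\mathcal O\times I,
\end{aligned}\tag{2.1}
$$

with $u(0)=0$, where $e(u)=\operatorname{sym}Du$. Put

$$V(\mathcal O)=\{u\in H^1(\mathcal O)^d:\operatorname{div}u=0,\ u\cdot n=0\},\qquad a(u,w)=2\nu\int_{\mathcal O}e(u):e(w)+\beta\int_{\partial\mathcal O}u\cdot w .$$

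The closure $H(\mathcal O)$ of $V(\mathcal O)$ in $L^2$ is the orthogonal complement of the gradients. A *Leray–Hopf solution* is a field $u\in C_w(\bar I;H(\mathcal O))\cap L^2(I;V(\mathcal O))$ such that, for all $t\in\bar I$ and $w\in C^1(\bar I;V(\mathcal O))$,

$$
\begin{aligned}
&(u(t),w(t))+\int_0^t\big[-(u,w_t)+a(u,w)+((u\cdot\nabla)u-f,w)\big]=0,\\
&\tfrac12\|u(t)\|_{L^2}^2+\int_0^ta(u,u)\le\int_0^t(f,u).
\end{aligned}\tag{2.2}
$$

Korn's inequality and the Galerkin method give existence, and solutions are unique for $d=2$, as in [18, Ch. III].

### 2.2. Transformation to the reference domain

Except in Section 5 we make the following assumption.

**Assumption 2.1.** *$\Omega$ is a bounded $C^\infty$ domain with boundary $\Gamma$. The Banach space $U$ is continuously embedded in $W^{1,\infty}(\Omega)^d$, and $Mh\in U$ whenever $h\in U$ and $M\in C^\infty(\bar\Omega)^{d\times d}$.*

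These multiplications are bounded on $U$ by the closed graph theorem. We write $\|\cdot\|_q$, $\|\cdot\|_{1/2}$ and $\|\cdot\|_{\rm Lip}$ for the norms of $L^q(\Omega)$, $H^{1/2}(\Gamma)$ and $W^{1,\infty}(\Omega)$. We extend $n$ smoothly to $\mathbb R^d$ and denote harmonic extension from $\Gamma$ by $\mathcal E$.

If $\|h\|_{\rm Lip}\le\varepsilon_0$ with $\varepsilon_0$ small, then $\tau=\mathrm{id}+h$ is bi-Lipschitz and $\Omega_h=\tau(\Omega)$ is a Lipschitz domain [10, Rem. 2.4]. For each such $h$ fix any Leray–Hopf solution on $\Omega_h$, and let $v(h)$ be its pullback by $\tau$. It belongs to

$$Y=C_w(\bar I;L^2)\cap L^2(I;H^1),\qquad \|u\|_Y=\sup_t\|u(t)\|_2+\|u\|_{L^2(I;H^1)} .$$

Let $D_\Gamma h$ be the tangential Jacobian, with $(D_\Gamma h)n=0$. The normal of $\Omega_h$ is parallel to $n+b_h$, where

$$b_h=(\mathbb I+D_\Gamma h)^{-T}n-n,\qquad b_h\cdot n=0 .$$

The linear part of $b_h$ is $b_h'=-(D_\Gamma h)^Tn$. Set

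$$J=\det D\tau,\qquad D_hu=Du(D\tau)^{-1},\qquad \operatorname{div}_hu=J\operatorname{tr}D_hu .$$

The surface Jacobian is $J_\Gamma=\det(\mathbb I+D_\Gamma h)|n+b_h|$, and the divergence theorem becomes

$$\int_\Omega\operatorname{div}_hu=\int_\Gamma\det(\mathbb I+D_\Gamma h)\,u\cdot(n+b_h).\tag{2.3}$$

Define

$$X_h=\{u\in H^1(\Omega)^d:u\cdot(n+b_h)=0\text{ on }\Gamma\},\qquad V_h=\{u\in X_h:\operatorname{div}_hu=0\}.$$

Then $V_h$ is the pullback of $V(\Omega_h)$. The transformed Stokes form and residual are

$$
\begin{aligned}
S_h(u,\pi;\psi)&=\int_\Omega J\,(2\nu\operatorname{sym}D_hu-\pi\mathbb I):D_h\psi+\beta\int_\Gamma J_\Gamma\,u\cdot\psi,\\
R_h(u,\pi;\psi)&=\int_\Omega J\,\big(u_t+(D_hu)u-f\circ\tau\big)\cdot\psi+S_h(u,\pi;\psi).
\end{aligned}
$$

**Lemma 2.2.** *If $\varepsilon_0$ is small, the following hold uniformly for $\|h\|_{\rm Lip}\le\varepsilon_0$.*

*i) $\|u\|_{H^1}^2\le C(S_h(u,0;u)+\|u\|_2^2)$ for all $u\in H^1$, and $\|v(h)\|_Y\le C$.*

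*ii) $\operatorname{div}_h:H_0^1\to L_0^2$ has a bounded right inverse $B_h$.*

*iii) A functional $\ell\in X_h^*$ that vanishes on $V_h$ has the form $\ell(\psi)=\int\pi\operatorname{div}_h\psi$ with $\pi\in L_0^2$ and $\|\pi\|_2\le C\|\ell\|$.*

*Proof.* The first inequality is a perturbation of Korn's inequality. The second follows from it and (2.2). If $B_0$ is a bounded right inverse of $\operatorname{div}$, then $\operatorname{div}_hB_0$ is close to the identity of $L_0^2$, and we take $B_h=B_0(\operatorname{div}_hB_0)^{-1}$. For iii), let $\pi$ represent $\ell\circ B_h$. By (2.3), $\psi-B_h\operatorname{div}_h\psi\in V_h$ for all $\psi\in X_h$, which gives the claim. □

### 2.3. The linearized equations

A *smooth flow* is a solution $(v,p)\in C^\infty(\bar\Omega\times\bar I)$ of (2.1) on $\Omega$, for some $f$ as above, that vanishes near $t=0$. By weak–strong uniqueness, $v(0)=v$ for the state map $h\mapsto v(h)$. From now on constants may depend on the flow, but not on $h$. With $\sigma=n\cdot(2\nu e(v)-p\mathbb I)n$ we have

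$$R_0(v,p;\psi)=\int_\Gamma\sigma\,\psi\cdot n\qquad\forall\psi\in H^1(\Omega)^d.\tag{2.4}$$

Let $R_h'(\psi)=\frac d{d\varepsilon}R_{\varepsilon h}(v,p;\psi)|_{\varepsilon=0}$. This functional has the form

$$\int_\Omega(F_0\cdot\psi+F_1:D\psi)+\int_\Gamma F_2\cdot\psi,\tag{2.5}$$

where the $F_i$ and each of their time derivatives are bounded by $C\|h\|_{\rm Lip}$. Given $(z_h,\pi_h)$, put

$$\Lambda_h(\psi)=\int_\Omega\big(\partial_tz_h+(Dz_h)v+(Dv)z_h\big)\cdot\psi+S_0(z_h,\pi_h;\psi)+R'_h(\psi)-\int_\Gamma\sigma\,\psi\cdot b_h' .$$

The linearized problem is

$$\Lambda_h=0\ \text{ on }X_0,\qquad\operatorname{div}z_h=\operatorname{tr}(Dv\,Dh),\qquad z_h\cdot n=-v\cdot b'_h,\qquad z_h|_{t=0}=0.\tag{2.6}$$

Its natural space of variations is

$$U_*=\{h\in W^{1,\infty}(\Omega)^d:h|_\Gamma\in H^{3/2}(\Gamma)^d\},\qquad\|h\|_*=\|h\|_{\rm Lip}+\|D_\Gamma h\|_{1/2}.$$

**Lemma 2.3.** *For $h\in U_*$, problem (2.6) has a unique solution with $\pi_h(t)\in L^2_0$. It is linear in $h$, and with $\varepsilon=\|h\|_*$,*

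$$\|z_h\|_{C^2(\bar I;H^1)}+\|\pi_h\|_{C^1(\bar I;L^2)}+\|\Lambda_h\|_{C(\bar I;(H^1)^*)}\le C\varepsilon .$$

*If $\varepsilon\le\varepsilon_0$, then $\|\operatorname{div}_h(v+z_h)\|_{C^1(\bar I;L^2)}\le C\varepsilon^2$, and uniformly in time*

$$|R_h(v+z_h,0;\psi)-\Lambda_h(\psi)|\le C\varepsilon^2\|\psi\|_{H^1}\qquad\forall\psi\in V_h.\tag{2.7}$$

*Proof.* Differentiating (2.3) for $u=v$ shows that the two constraints in (2.6) are compatible. Hence $\mathcal E$ and $B_0$ give a field $y\in C^\infty(\bar I;H^1)$ that satisfies them and vanishes near $t=0$. Each of its time derivatives is $O(\varepsilon)$.

The difference $z_h-y$ solves a linear parabolic problem in $V_0$. Its form satisfies Gårding's inequality, its form and data are smooth in time, and its data vanish near $t=0$. The standard energy estimate therefore applies to every time derivative. Lemma 2.2 iii) gives the pressure.

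The divergence estimate follows from $\operatorname{div}_hv=-\operatorname{tr}(Dv\,Dh)+O(\varepsilon^2)$. For $\psi\in V_h$ we may insert the pressure $p+\pi_h$ into $R_h$. Taylor expansion of the coefficients in $L^\infty$ and (2.4) then give

$$R_h(v+z_h,p+\pi_h;\psi)=\Lambda_h(\psi)+\int_\Gamma\sigma\,\psi\cdot(n+b'_h)+O(\varepsilon^2)\|\psi\|_{H^1}.$$

Finally, $\psi\cdot(n+b_h')=\psi\cdot(b_h'-b_h)$ on $\Gamma$, and $|b_h'-b_h|\le C\varepsilon^2$. □

## 3. Localization theorem

The condition for differentiability will be the following.

**Definition 3.1.** A bounded family $\mathcal G\subset L^\infty(\Gamma)$ of scalar, vector or matrix functions is *diffuse* if

$$\lim_{\delta\to0}\ \sup\big\{\|\theta g\|_{1/2}:\ g\in\mathcal G,\ 0\le\theta\le1,\ \|\theta\|_{1/2}\le\delta\big\}=0 .$$

Taking $\theta$ constant shows that a diffuse family is bounded in $H^{1/2}(\Gamma)$. Taking capacitary potentials shows that its $H^{1/2}$ energy cannot concentrate on sets of small capacity. Without the restriction $0\le\theta\le1$, the condition would describe bounded sets of multipliers of $H^{1/2}(\Gamma)$.

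For $\phi\in H^1(\Omega)$ with $0\le\phi\le1$, let $\kappa(\phi)$ be the best constant in

$$\|\psi\phi\|_2+\|\psi\nabla\phi\|_2\le\kappa(\phi)\|\psi\|_{H^1}\qquad\forall\psi\in H^1(\Omega).$$

We call $\phi$ a *cut-off* if $\kappa(\phi)\le1$. Cut-offs are uniformly bounded multipliers of $H^1(\Omega)$ and $H^{1/2}(\Gamma)$. They map each $X_h$ into itself and satisfy $\|\phi\|_{H^1}\le C\kappa(\phi)$.

**Theorem 3.2.** *Let $\|h\|_{\rm Lip}\le\varepsilon_0$ and $(z,\pi)\in H^1\times L^2$. Let $\ell$ be a functional of the form (2.5), and suppose that $\Lambda=S_h(z,\pi;\cdot)-\ell$ vanishes on $X_h$. Assume that*

$$M=\|z\|_{H^1}+\|\pi\|_2+\|\operatorname{div}_hz\|_3+\|F_0\|_2+\|F_1\|_3+\|F_2\|_{L^2(\Gamma)}<\infty .$$

*If $\phi$ is a cut-off and $y\in H^1$ satisfies $\phi z-y\in X_h$, then*

$$\|\phi z\|_{H^1}+\|\Lambda(\phi\,\cdot)\|_{(H^1)^*}\le C\big(\|y\|_{H^1}+\kappa(\phi)^{1/2}M\big),$$

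*with $C$ independent of $h$ and $\phi$.*

*Proof.* Write $\kappa=\kappa(\phi)$ and $\eta=\kappa^{1/2}M$. The product rule gives

$$|S_h(\phi z,\phi\pi;\psi)-S_h(z,\pi;\phi\psi)|\le C\int_\Omega|\nabla\phi|\big(|z||D\psi|+(|Dz|+|\pi|)|\psi|\big)\le C\eta\|\psi\|_{H^1}.$$

We have $\|\phi\|_6\le C\kappa$, and

$$\|\phi\psi\|_{L^2(\Gamma)}^2\le C\|\phi\psi\|_2\|\phi\psi\|_{H^1}\le C\kappa\|\psi\|_{H^1}^2 .$$

Thus $|\ell(\phi\psi)|\le C\eta\|\psi\|_{H^1}$, and so

$$|S_h(\phi z,\phi\pi;\psi)-\Lambda(\phi\psi)|\le C\eta\|\psi\|_{H^1}\qquad\forall\psi\in H^1.\tag{3.1}$$

In the same way, $\|\phi z\|_2+\|\operatorname{div}_h(\phi z)\|_2+|\int\phi\pi|\le C\eta$.

For $\psi\in X_h$ we have $\Lambda(\phi\psi)=0$. First take $\psi=B_hq$ in (3.1), where $q$ is the mean-free part of $\phi\pi$. This gives

$$\|\phi\pi\|_2\le C(\|\phi z\|_{H^1}+\eta).$$

Next take $\psi=\phi z-y$ and use the identity

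$$S_h(\phi z,0;\phi z)=S_h(\phi z,\phi\pi;\phi z-y)+S_h(\phi z,\phi\pi;y)+\int_\Omega\phi\pi\operatorname{div}_h(\phi z).$$

Lemma 2.2 i) yields

$$\|\phi z\|_{H^1}^2\le C(\|\phi z\|_{H^1}+\eta)(\|y\|_{H^1}+\eta).$$

This bounds $\phi z$ and $\phi\pi$. The bound for $\Lambda(\phi\,\cdot)$ then follows from (3.1). □

The next lemma supplies cut-offs. Its proof uses the classical logarithmic estimate for positive supersolutions; compare [14].

**Lemma 3.3.** *For each $\kappa\in(0,1]$ there is a constant $C_\kappa$ with the following property. If $\|G\|_2\le1$, then there is a cut-off $\phi$ with $\kappa(\phi)\le\kappa$ and*

$$\|(1-\phi)G\psi\|_2\le C_\kappa\|\psi\|_{H^1}\qquad\forall\psi\in H^1(\Omega).$$

*Proof.* Let $\mu_k=\min(|G|^2,k)$, and let $u$ solve $-\Delta u+u=1+\mu_k$ with $\partial_nu=0$. Then $1\le u\le1+k$ and $\int u\le|\Omega|+1$. Testing with $\psi^2/u$, for $\psi\in C^\infty(\bar\Omega)$, gives

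$$\int_\Omega\frac{\mu_k\psi^2}u+\frac12\int_\Omega\psi^2|\nabla\log u|^2\le2\|\psi\|_{H^1}^2 .$$

For $L>1$ put $\phi_k=\min\{1,(L^{-1}\log u-1)_+\}$. It vanishes where $u\le e^L$ and equals one where $u\ge e^{2L}$. Consequently

$$
\begin{aligned}
\|\psi\nabla\phi_k\|_2&\le2L^{-1}\|\psi\|_{H^1},\\
\|\psi\phi_k\|_2&\le|\{u>e^L\}|^{1/4}\|\psi\|_4\le Ce^{-L/4}\|\psi\|_{H^1},\\
\int_\Omega(1-\phi_k)^2\mu_k\psi^2&\le2e^{2L}\|\psi\|_{H^1}^2 .
\end{aligned}
$$

Fix $L$ so large that $2L^{-1}+Ce^{-L/4}\le\kappa$. A subsequence of $(\phi_k)$ converges weakly in $H^1$ and almost everywhere. The three estimates pass to the limit by lower semicontinuity, and they extend to $\psi\in H^1$ by density. □

**Lemma 3.4.** *Let $\mathcal G$ be bounded in $L^\infty(\Gamma)$.*

*i) $\mathcal G$ is diffuse if and only if $\sup\{\|\phi g\|_{1/2}:g\in\mathcal G,\ \kappa(\phi)\le\kappa\}\to0$ as $\kappa\to0$.*

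*ii) $\mathcal G$ is diffuse if it consists of one element of $H^{1/2}(\Gamma)$, or if it is bounded in $H^t(\Gamma)$ for some $t>1/2$.*

*Proof.* i) Necessity follows from $\|\phi\|_{1/2}\le C\kappa(\phi)$. Conversely, the condition with constant $\phi$ bounds $\mathcal G$ in $H^{1/2}$. Given $g\in\mathcal G$, apply Lemma 3.3 to a fixed multiple of $|\nabla\mathcal Eg|$. Then $(1-\phi)\mathcal Eg$ is a multiplier of $H^1(\Omega)$ with norm at most $C_\kappa$. Split $\theta g=\theta(1-\phi)g+\theta\phi g$ and use the product estimate in $H^{1/2}\cap L^\infty$. For $0\le\theta\le1$ we get

$$\|\theta g\|_{1/2}\le C_\kappa\|\theta\|_{1/2}+C\|\phi g\|_{1/2}.$$

Let first $\|\theta\|_{1/2}\to0$ and then $\kappa\to0$.

ii) For $0\le\theta\le1$ and $0<\lambda<1$, the Slobodeckij formula gives

$$\|\theta g\|_{1/2}^2\le C\lambda^{-1}\|g\|_{L^\infty}^2\|\theta\|_{1/2}^2+C\iint_{|x-y|<\lambda}\frac{|g(x)-g(y)|^2}{|x-y|^d}.$$

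In both cases the last integral tends to zero with $\lambda$, uniformly on $\mathcal G$. □

## 4. Application to the slip problem

### 4.1. Shape differentiability of the state

We say that the state is *Lipschitz at $0$* if $\|v(h)-v\|_Y\le C\|h\|_U$ for all small $h$.

**Theorem 4.1.** *Let Assumption 2.1 hold.*

*i) The state is Lipschitz at $0$ for every smooth flow if and only if $U\hookrightarrow U_*$. In that case it is Gâteaux differentiable at $0$, with derivative $h\mapsto z_h$.*

*ii) The map $h\in U\mapsto v(h)\in Y$ is Fréchet differentiable at $0$ for every smooth flow if and only if $\{D_\Gamma h:\|h\|_U\le1\}$ is diffuse.*

*Both equivalences remain true with $L^2(I;H^1)$ in place of $Y$.*

*Proof.* For sufficiency we use Proposition 4.4 below. With $\kappa=1$ it gives the Lipschitz estimate. If the family in ii) is diffuse, then $U\hookrightarrow U_*$, and the proposition gives

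$$\limsup_{\|h\|_U\to0}\frac{\|v(h)-v-z_h\|_Y}{\|h\|_U}\le C\kappa^{1/2}+C\sup_{\|h\|_U\le1,\ \kappa(\phi)\le\kappa}\|\phi D_\Gamma h\|_{1/2}.$$

The right side tends to zero with $\kappa$, by Lemma 3.4 i). The same argument along a single direction, with Lemma 3.4 ii), gives the Gâteaux derivative.

For necessity we use Lemmas 4.5 and 4.6, taking for the slip velocity each column of $\mathbb I-n\otimes n$. They show that $b_h'\in H^{1/2}(\Gamma)$ for all $h\in U$ in case i), and that $\{b'_h:\|h\|_U\le1\}$ is diffuse in case ii). Apply this to $h_in\in U$, where $h_i$ is a component of $h$. Since $b'_{h_in}=-\nabla_\Gamma h_i$, the same statements hold for $D_\Gamma h$. The inclusion $U\subset U_*$ is continuous by the closed graph theorem. □

Let $U^{s,r}=(W^{1,\infty}\cap W^{1+s,r})(\Omega)^d$ for $s>0$ and $1<r\le\infty$. For $r=\infty$ and $s<1$ this means $C^{1,s}(\bar\Omega)^d$. Put

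$$s_*=\frac1r+\max\Big\{\frac12,\frac1r\Big\}.$$

**Theorem 4.2.** *Let $U=U^{s,r}$, and fix a smooth flow with $v\not\equiv0$ on $\Gamma\times I$.*

*i) If $s>s_*$, the state is Fréchet differentiable at $0$ as a map into $Y$.*

*ii) If $s=s_*$ and $r\le2$, then $U\hookrightarrow U_*$, so the state is Lipschitz and Gâteaux differentiable at $0$. It is not Fréchet differentiable at $0$, even as a map into $L^2(I;H^1)$.*

*iii) In all other cases there is $h\in U$ for which $\varepsilon^{-1}(v(\varepsilon h)-v)$ is unbounded in $L^2(I;H^1)$ as $\varepsilon\to0$.*

The proof is given in Section 4.4.

**Remark 4.3.** The time primitive $P(h)$ of the pressure is determined by

$$\int_\Omega P(h)(t)\,q=\int_0^tR_h(v(h),0;B_hq)\qquad\forall q\in L_0^2,$$

where the time derivative of $v(h)$ is integrated. This is a smooth function of $(v(h),h)\in Y\times W^{1,\infty}$ with values in $L^\infty(I;L^2_0)$. So $P$ is Fréchet differentiable whenever the velocity is.

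### 4.2. The remainder estimate

**Proposition 4.4.** *Fix a smooth flow. For each $\kappa\in(0,1]$ and each sufficiently small $h\in U_*$ there is a cut-off $\phi$ with $\kappa(\phi)\le\kappa$ such that*

$$\|v(h)-v-z_h\|_Y\le C\big(\kappa^{1/2}\|h\|_*+\|\phi D_\Gamma h\|_{1/2}\big)+C_\kappa\|h\|_*^2 .$$

*The constant $C$ and the smallness requirement do not depend on $\kappa$.*

*Proof.* Put $\varepsilon=\|h\|_*$, $z=z_h$ and $g=\mathcal E(D_\Gamma h)$. Then $\|g\|_\infty+\|g\|_{H^1}\le C\varepsilon$. Extend $b_h$ and $b_h'$ to $\Omega$ by

$$b=(\mathbb I+g)^{-T}n-n,\qquad b'=-g^Tn .$$

Since $b-b'=(\mathbb I+g)^{-T}(g^T)^2n$, we have

$$|b|\le C\varepsilon,\qquad|\nabla b|\le C(\varepsilon+|\nabla g|),\qquad\|b-b'\|_{H^1}\le C\varepsilon^2.\tag{4.1}$$

Lemma 3.3, applied to $|\nabla g|/(C\varepsilon)$, gives a cut-off with $\kappa(\phi)\le\kappa$ and

$$\|(1-\phi)\,b\cdot\psi\|_{H^1}\le C_\kappa\varepsilon\|\psi\|_{H^1}\qquad\forall\psi\in H^1.\tag{4.2}$$

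Set $\rho=\kappa^{1/2}\varepsilon+\|\phi D_\Gamma h\|_{1/2}+C_\kappa\varepsilon^2$, with $C_\kappa\ge1$. The left side of the assertion is bounded, so we may assume $\rho\le1$.

*Step 1: localization.* At each time, (2.6) and its time derivative are systems of the form in Theorem 3.2, with zero deformation. By Lemma 2.3 they have $M\le C\varepsilon$. We take $y=-\mathcal E((\phi v\cdot b')n)$ and its time derivative, respectively. Both have $H^1$ norm at most $C\|\phi D_\Gamma h\|_{1/2}$. Hence

$$\|\phi z\|_{C^1(\bar I;H^1)}+\sup_t\|\Lambda_h(\phi\,\cdot)\|_{(H^1)^*}\le C\rho.\tag{4.3}$$

*Step 2: an admissible approximation.* By the boundary condition in (2.6),

$$\gamma:=\big(v+(1-\phi)z\big)\cdot(n+b)=v\cdot(b-b')+\phi\,v\cdot b'+(1-\phi)\,z\cdot b\quad\text{on }\Gamma .$$

Thus (4.1) and (4.2) give $\|\gamma\|_{C^1(\bar I;H^{1/2})}\le C\rho$. Define

$$w_1=v+(1-\phi)z-\mathcal E(\gamma n),\qquad w=w_1-B_h\operatorname{div}_hw_1 .$$

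Since $n\cdot(n+b)=1$ on $\Gamma$, we have $w_1(t)\in X_h$. Therefore $w\in C^1(\bar I;V_h)$, and $w$ vanishes at $t=0$. By (4.3) and the divergence estimate of Lemma 2.3,

$$\|w-v-z\|_{C^1(\bar I;H^1)}\le C\rho.\tag{4.4}$$

*Step 3: the residual.* Let $\psi\in V_h$. Then $(1-\phi)(\psi+(\psi\cdot b)n)$ belongs to $X_0$, where $\Lambda_h$ vanishes. Hence

$$\Lambda_h(\psi)=\Lambda_h(\phi\psi)-\Lambda_h\big((1-\phi)(\psi\cdot b)n\big).$$

By (4.3), (4.2) and Lemma 2.3, both terms are bounded by $C\rho\|\psi\|_{H^1}$. With (2.7) and (4.4) we obtain

$$|R_h(w,0;\psi)|\le C\rho\|\psi\|_{H^1}\qquad\forall\psi\in V_h.\tag{4.5}$$

*Step 4: relative energy.* Put $u=v(h)-w$. Subtract the weak formulation in (2.2), tested with $w$, from the energy inequality. Then add the identity $\frac12\int J|w(t)|^2=\int_0^t\int Jw_t\cdot w$. The convection form is skew-symmetric for tangential solenoidal fields, so

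$$\frac12\int_\Omega J|u(t)|^2+\int_0^tS_h(u,0;u)\le-\int_0^tR_h(w,0;u)-\int_0^t\!\!\int_\Omega J\,(D_hw)u\cdot u .$$

By (4.4), $w$ is bounded in $C(\bar I;H^1)$. For any $\delta>0$ the last spatial integral is therefore bounded by

$$C\|u\|_4^2\le\delta\|u\|_{H^1}^2+C_\delta\|u\|_2^2 .$$

Lemma 2.2 i), (4.5) and Gronwall's inequality give $\|u\|_Y\le C\rho$. Together with (4.4), this proves the assertion. □

### 4.3. Necessary conditions

For $\chi\in C_c^\infty(I)$ we write $\bar u=\int_I\chi u\,dt$.

**Lemma 4.5.** *Fix a smooth flow and $\chi$.*

*i) If $\|v(\varepsilon h)-v\|_{L^2(I;H^1)}=O(\varepsilon)$, then $\bar v\cdot b'_h\in H^{1/2}(\Gamma)$.*

*ii) If $h\in U\mapsto v(h)\in L^2(I;H^1)$ is Fréchet differentiable at $0$, then $\{\bar v\cdot b_h':\|h\|_U\le1\}$ is diffuse.*

*Proof.* Put $q_\varepsilon=\varepsilon^{-1}(\overline{v(\varepsilon h)}-\bar v)$. The slip constraint gives

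$$q_\varepsilon\cdot n=-\varepsilon^{-1}\,\overline{v(\varepsilon h)}\cdot b_{\varepsilon h}\longrightarrow-\bar v\cdot b_h'\quad\text{in }L^2(\Gamma).$$

The left side is bounded in $H^{1/2}(\Gamma)$, which proves i).

For ii), let $u=v(h)$ with $\|h\|_{\rm Lip}\le\varepsilon_0$. Test (2.2) with $\chi\psi$, where $\psi\in V_h$. This gives

$$S_h(\bar u,0;\psi)=\int_\Omega J\Big(\int_I(\chi'u+\chi f\circ\tau)\,dt\Big)\cdot\psi+\int_\Omega J\Big(\int_I\chi\,u\otimes u\,dt\Big):D_h\psi .$$

By Lemma 2.2 i), the two time integrals are uniformly bounded in $L^2$ and $L^3$, respectively. Lemma 2.2 iii) supplies a pressure. Since $\phi\bar u\in X_h$, Theorem 3.2 applies with $y=0$. For every cut-off it gives

$$\|\phi\,\overline{v(h)}\|_{H^1}\le C\kappa(\phi)^{1/2}\qquad\text{uniformly for }\|h\|_{\rm Lip}\le\varepsilon_0.\tag{4.6}$$

By assumption, $q_\varepsilon$ converges in $H^1$ to some $q_0$, with an error $\omega(\varepsilon)\to0$ that is uniform for $\|h\|_U\le1$. Moreover, $q_0\cdot n=-\bar v\cdot b_h'$. Using (4.6) at $\varepsilon h$ and at $0$, we find

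$$\|\phi\,\bar v\cdot b_h'\|_{1/2}\le C\|\phi q_0\|_{H^1}\le C\omega(\varepsilon)+C\varepsilon^{-1}\kappa(\phi)^{1/2}.$$

Let first $\kappa(\phi)\to0$ and then $\varepsilon\to0$, and apply Lemma 3.4 i). □

**Lemma 4.6.** *For every smooth tangential field $X$ on $\Gamma$ there are a smooth flow and a weight $\chi$ with $\bar v=X$ on $\Gamma$.*

*Proof.* For $d=2$, regard all fields as three-dimensional and independent of $x_3$. Let $\delta$ be smooth with $\delta=0$ and $\nabla\delta=n$ on $\Gamma$, and let $Z$ be a smooth tangential field. After extending $X$ and $Z$ smoothly, put

$$W_1=\operatorname{curl}(\delta\,X\times n),\qquad W_2=\operatorname{curl}(\tfrac12\delta^2Z\times n).$$

On $\Gamma$ we have $W_1=X$, $W_2=0$ and $2e(W_2)n=Z$. Choose $Z$ so that $W=W_1+W_2$ satisfies the Navier condition. Take $v=\theta(t)W$ and $p=0$, with $\theta\in C_c^\infty(I)$ and $\int\chi\theta=1$. Define $f$ by (2.1) and extend it smoothly. □

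### 4.4. The Sobolev scale

*Proof of Theorem 4.2.* i) Choose $t$ with $\max\{\frac12,\frac1r\}<t<\min\{1,s-\frac1r\}$. By the trace theorem, $g=D_\Gamma h$ is bounded in $W^{t,r}(\Gamma)\cap L^\infty(\Gamma)$ for $\|h\|_U\le1$. If $r\ge2$, it is therefore bounded in $H^{t'}$ for every $t'<t$. If $r<2$, the inequality

$$|g(x)-g(y)|^2\le(2\|g\|_{L^\infty})^{2-r}|g(x)-g(y)|^r\tag{4.7}$$

bounds it in $H^{tr/2}$. In both cases Lemma 3.4 ii) and Theorem 4.1 apply.

For the negative statements, choose $\chi$ and $x_0\in\Gamma$ with $\bar v(x_0)\ne0$. Take smooth coordinates $y$ centered at $x_0$ in which $\Omega=\{y_d>0\}$ and $\bar v=\partial_{y_1}$ on $\Gamma$. Let $\zeta$ be a smooth function that is supported in this chart and equals one near $0$. For $h=\xi n$, with $\xi$ scalar and supported in the chart, we have

$$\bar v\cdot b_h'=-\partial_1\xi\quad\text{on }\Gamma .$$

ii) Here $s=2/r$, so $g\in W^{1/r,r}(\Gamma)$. Thus (4.7) gives $U\hookrightarrow U_*$.

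Let $\eta\in C_c^\infty(\mathbb R^2)$ be supported in the unit disc, with $\partial_1\eta(\cdot,0)\not\equiv0$, and put

$$\xi_\lambda=\lambda\,\eta(y_1/\lambda,y_d/\lambda)\,\zeta(y).$$

These functions are bounded in $W^{1,\infty}$, and $\|\xi_\lambda\|_{W^{k,r}}\le C\lambda^{1-k+2/r}$ for integers $k$. By interpolation they are bounded in $W^{1+2/r,r}$. The scale invariance of the one-dimensional $H^{1/2}$ seminorm gives $\|\partial_1\xi_\lambda\|_{1/2}\ge c>0$.

On the other hand, $\partial_1\xi_\lambda$ is supported in $\{|y_1|\le\lambda\}$. A point has zero capacity in the plane, so there are functions $0\le\theta_\lambda\le1$ that equal one on this support and satisfy $\|\theta_\lambda\|_{1/2}\to0$. The family $\{\partial_1\xi_\lambda\}$ is therefore not diffuse, and Lemma 4.5 ii) applies.

iii) By Lemma 4.5 i), it suffices to find $\xi\in W^{1,\infty}\cap W^{1+s,r}$ with $\partial_1\xi\notin H^{1/2}(\Gamma)$.

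If $s<2/r$, take $\xi=\zeta(y)(y_1^2+y_d^2)^{1/2}$. Its dyadic pieces have $W^{1+s,r}$ norms $O(2^{-k(2/r-s)})$, which are summable. Its derivative $\partial_1\xi$ has a jump on $\Gamma$.

There remains the case $r>2$, $s\le\frac12+\frac1r$. Take

$$\xi=\zeta(y)\sum_{k\ge1}k^{-1/2}2^{-3k/2}e^{-2^ky_d}\sin(2^ky_1),$$

which is $C^1$. Since $(k^{-1/2})\in\ell^r$, the lacunary series at $y_d=0$ belongs to $B^{3/2}_{r,r}$. Its Poisson extension thus belongs to $W^{3/2+1/r,r}$ [19]. Since $(k^{-1/2})\notin\ell^2$, the series is not in $H^{3/2}$ on the circle. Its tails have arbitrarily small periods, so it is not in $H^{3/2}$ on any interval. □

## 5. Transformations of low regularity

We now return to the topology of [10], in which failure takes a much stronger form. In this section $\Omega$ is any bounded Lipschitz domain. We take $U=W^{1,\infty}(\Omega)^d$, or $U=U^{s,r}$ with $1<r<\infty$ and $0<s<1/r$. Let $T_{\rm ad}\subset U$ be an open set of bi-Lipschitz maps whose images are Lipschitz domains. The admissible set of [10] is of this kind [10, Lem. 4.1].

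**Theorem 5.1.** *There is an open and dense set $T_0\subset T_{\rm ad}$ such that, for every $\tau\in T_0$,*

$$\{u\in H^1(\tau(\Omega))^d:u\cdot n=0\}=H_0^1(\tau(\Omega))^d.\tag{5.1}$$

*Consequently:*

*i) For $\tau\in T_0$ and every $\beta\ge0$, the slip and no-slip problems have the same Leray–Hopf solutions.*

*ii) If the chosen solution at some $\tau\in T_{\rm ad}$ has nonzero boundary values, then the transformation-to-state map is discontinuous at $\tau$, even as a map into $L^2(\Omega\times I)$.*

In particular, under the hypotheses of [10, Thm. 4.3] for $d=2$, the slip state is Fréchet differentiable on the open dense set $T_0$. Its derivative there is that of the no-slip flow.

*Proof.* Put $m=d-1$ and $Q=(0,1)^m$. Cover $\Gamma$ by the images of finitely many bi-Lipschitz charts $\Psi:Q\to\Gamma$. For each chart let $T_\Psi$ be the interior of the set of $\tau\in T_{\rm ad}$ for which all tangential $H^1$ fields vanish on $\tau(\Psi(Q))$. It suffices to prove that each $T_\Psi$ is dense.

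*Step 1: a criterion.* This step is the argument of Filonov [9]; see also [8, Prop. 2.2]. Put $A_\tau=D(\tau\circ\Psi)$. If $u$ is a tangential $H^1$ field, then $w=u\circ\tau\circ\Psi$ belongs to $H^{1/2}(Q)^d$, and $\det(A_\tau(y),w(y))=0$ almost everywhere. Hence, for almost every $x\in Q$,

$$\int_Q\frac{|\det(A_\tau(y),w(x))|^2}{|x-y|^d}\,dy\le C\int_Q\frac{|w(x)-w(y)|^2}{|x-y|^d}\,dy<\infty.\tag{5.2}$$

*Step 2: a perturbation.* Fix $\tau_0\in T_{\rm ad}$ and write $A=A_{\tau_0}$. Let $\theta_k=(2^{-d-1}4^{-k})^m$. Choose integers $n_{k+1}\ge n_k+2k+d$ so large that $a_k=2^{-n_k}$ satisfies

$$a_k\le\theta_k/k,\qquad\|A-A^{(k)}\|_{L^1(Q)}\le2^{-k}\theta_k.\tag{5.3}$$

Here $A^{(k)}$ is the average of $A$ over the dyadic cubes of side $a_k$.

From each dyadic interval of length $a_k$ take the left subinterval of length $4^{-k}a_k$, and let $E_k$ be the union of these subintervals. Divide each of them into $2^d$ equal parts, labelled by the vectors in $\{\pm1\}^d$. Almost every $t\in(0,1)$ belongs to only finitely many $E_k$. Let $\omega(t)$ be its label in the last of these sets, and put $\omega(t)=0$ if there is none.

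The sets $E_j$ with $j>k$ cover less than half of each labelled part of $E_k$. So $\omega$ takes each sign vector on a fraction at least $2^{-d-1}4^{-k}$ of every dyadic interval of length $a_k$. Put

$$\psi(y)=\sum_{j=1}^m\int_0^{y_j}\omega(t)\,dt .$$

Then $D\psi$ takes each value $\Sigma\in\{\pm1\}^{d\times m}$ on a fraction at least $\theta_k$ of every dyadic cube of side $a_k$.

Extend $\psi\circ\Psi^{-1}$ to a Lipschitz map on $\Gamma$. Whitney's extension [17, Ch. VI] gives $h\in W^{1,\infty}(\Omega)^d$ with these boundary values and $|D^2h|\le C/\delta$, where $\delta=\operatorname{dist}(\cdot,\Gamma)$. Therefore

$$|Dh(x)-Dh(y)|\le C\min\{1,|x-y|/\delta(x)\}.$$

The $r$-th power of the $W^{s,r}$ seminorm of $Dh$ is thus at most $C\int_\Omega\delta^{-sr}$, which is finite for $sr<1$. Hence $h\in U$.

*Step 3: stability of the perturbation.* There is $c_0>0$ such that, for almost every $x$, all $\varepsilon>0$ and all $c\in\mathbb R^d$,

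$$\max_{\Sigma\in\{\pm1\}^{d\times m}}|\det(A(x)+\varepsilon\Sigma,c)|\ge c_0\varepsilon|c|.\tag{5.4}$$

Indeed, the determinant is affine in each entry of $\Sigma$. Its average against $\Sigma_{ij}$ over all sign matrices is $\varepsilon$ times the $(i,j)$ cofactor of $(A(x),c)$. Up to sign, these cofactors are the components of $c$ if $d=2$. If $d=3$, they are the components of the cross products of $c$ with the columns of $A(x)$. Since $\tau_0\circ\Psi$ is bi-Lipschitz, these columns are uniformly independent, and (5.4) follows.

Fix $\varepsilon\in(0,1)$ with $\tau_0+\varepsilon h\in T_{\rm ad}$, and let $\eta=c_1\varepsilon$ with $c_1>0$ small. All $\tau$ in a neighborhood of $\tau_0+\varepsilon h$ satisfy

$$\|A_\tau-A-\varepsilon D\psi\|_{L^\infty}\le\eta .$$

Let $Q_k(x)$ be the dyadic cube of side $a_k$ containing $x$. Summing the second inequality of (5.3) over $k$ shows that, for almost every $x$, the mean of $|A-A^{(k)}|$ over $Q_k(x)$ is $o(\theta_k)$. Also $A^{(k)}(x)\to A(x)$ almost everywhere. For large $k$ we therefore have $|A-A(x)|\le\eta$ on $Q_k(x)$ outside a fraction $\theta_k/2$.

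Choose $\Sigma$ maximizing (5.4) for $c=w(x)$. On a fraction at least $\theta_k/2$ of $Q_k(x)$ we have

$$|A_\tau(y)-A(x)-\varepsilon\Sigma|\le2\eta .$$

If $c_1$ is small enough, then $|\det(A_\tau(y),w(x))|\ge\frac12c_0\varepsilon|w(x)|$ at these points. So, for all large $k$, the left side of (5.2) is at least

$$c_2\,\varepsilon^2|w(x)|^2\,\theta_ka_k^{m-d}\ge c_2\,k\,\varepsilon^2|w(x)|^2$$

with $c_2>0$. This forces $w(x)=0$. Hence $\tau_0+\varepsilon h\in T_\Psi$ for all small $\varepsilon$, which proves (5.1).

Statement i) follows because the two weak formulations coincide. For ii), let $\tau_k\to\tau$ with $\tau_k\in T_0$. By the energy inequality, the pulled-back solutions are bounded in $L^2(I;H_0^1)$. Any limit in $L^2(\Omega\times I)$ therefore has zero boundary values. □

## 6. Differentiability of the reduced objective function

Let Assumption 2.1 hold again. We consider reduced functionals

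$$j(h)=\mathcal J\big(v(h),v(h)(T),h\big),$$

where $\mathcal J:L^2(I;H^1)\times L^2\times W^{1,\infty}\to\mathbb R$ is Fréchet differentiable at $(v,v(T),0)$. An objective can be differentiable when the state is not; see [12]. Here the gap between the two can be determined exactly.

**Theorem 6.1.** *The functional $j$ is Fréchet differentiable at $0\in U$, for every smooth flow and every such $\mathcal J$, if and only if $U\hookrightarrow U_*$. In that case*

$$j'(0)h=\mathcal J'(v,v(T),0)[z_h,z_h(T),h].$$

*Proof.* For necessity take $\mathcal J$ linear. By the uniform boundedness principle, the quotients $\varepsilon^{-1}(v(\varepsilon h)-v)$ are bounded in $L^2(I;H^1)$ for small $\varepsilon$. The proof of Theorem 4.1 i) then gives $U\hookrightarrow U_*$.

For sufficiency, let $h$ run through a sequence with $0<\varepsilon=\|h\|_*\to0$, and put

$$r_h=\varepsilon^{-1}(v(h)-v-z_h).$$

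By Proposition 4.4 this sequence is bounded in $Y$. It suffices to show that every weak accumulation point $(r,r_T)$ of $(r_h,r_h(T))$ in $L^2(I;H^1)\times L^2$ is zero.

For $q\in H^1(\Omega)$ consider $\int_\Omega Ju\cdot(D\tau)^{-T}\nabla q$. It vanishes for $u=v(h)(t)$. For $u=v+z_h$ it is $O(\varepsilon^2)$ by the divergence theorem, because $\operatorname{div}_hu$ and

$$u\cdot(n+b_h)=v\cdot(b_h-b'_h)+z_h\cdot b_h$$

are $O(\varepsilon^2)$ in $L^2(\Omega)$ and $L^2(\Gamma)$, respectively. Hence $r\in L^2(I;V_0)$ and $r_T\in H(\Omega)$.

Let $\psi\in V_0$ be smooth, and let $b$ be the extension in (4.1). Put

$$\hat\psi=\psi-(\psi\cdot b)n,\qquad\psi_h=\hat\psi-B_h\operatorname{div}_h\hat\psi .$$

Then $\psi_h\in V_h$ and $\|\psi_h-\psi\|_{H^1}\le C\varepsilon$. Thus $\Lambda_h(\psi_h)=\Lambda_h(\psi_h-\psi)=O(\varepsilon^2)$, and (2.7) gives

$$R_h(v+z_h,0;\psi_h)=O(\varepsilon^2).$$

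Multiply this relation by $\chi\in C^1(\bar I)$, integrate in time, and subtract it from (2.2) tested with $\chi\psi_h$. Divide by $\varepsilon$. The term quadratic in $r_h$ is $O(\varepsilon)$, so in the limit

$$\chi(T)(r_T,\psi)+\int_I\Big[-\chi'(r,\psi)+\chi\big((Dr)v+(Dv)r,\psi\big)+\chi S_0(r,0;\psi)\Big]=0 .$$

Smooth fields are dense in $V_0$. Hence $r$ solves a homogeneous linear parabolic problem with zero initial value. It follows that $r=0$, and then $r_T=0$. □

**Example: mean drag.** Let $\Gamma_B$ be a component of $\Gamma$. Choose a solenoidal field $\Phi\in C_c^\infty(\mathbb R^d)^d$ that equals a fixed unit vector near $\Gamma_B$ and vanishes near $\Gamma\setminus\Gamma_B$. As in [10, Sec. 5], the mean drag of a solution $u$ on $\Omega_h$ is, up to sign,

$$\frac1T\int_{\Omega_h}u(T)\cdot\Phi+\frac1T\int_I\int_{\Omega_h}\Big(2\nu e(u):D\Phi+\big((u\cdot\nabla)u-f\big)\cdot\Phi\Big).$$

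After transformation to $\Omega$, this is a polynomial of degree two in the state, with coefficients that depend smoothly on $h\in W^{1,\infty}$. Theorem 6.1 applies to it, and likewise to $\int_I\int_{\Omega_h}|\operatorname{curl}u|^2$. In particular, on $U=(W^{1,\infty}\cap H^2)(\Omega)^d$ both objectives are Fréchet differentiable at $0$ for every smooth flow. By Theorem 4.2 ii), the velocity is not, unless it vanishes on the wall.
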